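\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\tM}{\tilde{\mathbf{M}}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\val}{\operatorname{val}}

\title{Approximating Entangled Games from Few Questions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how many question pairs of a two-player game must be kept in order
to preserve the score of every entangled strategy. The score is Lipschitz in a
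weighted spectral norm of the game matrix, so the game can be replaced by a
sketch built from a few sampled blocks. For $n$ questions and $k$ answers per
player, $O(\epsilon^{-2}nk)$ samples give additive error $\epsilon$, and for
large $n$ this is optimal up to a constant. Against classical players, $\log k$
can replace $k$. We also determine the largest advantage that entanglement can
give with $n$ questions. By sampling questions from an algebraic game, we obtain
a game that entangled players always win and classical players win with
probability less than $4/n$. The largest Bell violation with $n$ questions is
therefore $\Theta(n)$; the previous lower bound was $\Omega(\sqrt n/\log n)$.
\end{abstract}

\section{Introduction}

In a nonlocal game, a referee sends a question to each of two separated players
and scores their answers. The subject goes back to Bell \cite{Bell}, who showed
that players who share an entangled state can outperform classical players. Such
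games now serve as tests of quantum devices and as proof systems. In both roles
questions are a resource: each one is a detector setting to be built, and each
pair costs the referee randomness.

We ask how few questions are needed, in two senses. First, how many question
pairs of a given game must be kept so that no entangled strategy changes its
score by much? Second, how many questions does it take to exhibit a given
advantage of entangled over classical players?

More formally, a game has a finite set of \emph{tests} $h$, drawn from a
distribution $\pi$. A test consists of questions $x(h),y(h)\in[n]$ and a payoff
table $\V_h\in[-1,1]^{k\times k}$ indexed by the two answers. Let
$\M_h\in\R^{nk\times nk}$ have $\V_h$ in block $(x(h),y(h))$ and zeros elsewhere.
The \emph{game matrix} is $\M=\E_\pi\M_h$. A strategy $S$ consists of a unit
vector $\psi$ and POVMs $(A_x^a)_{a\in[k]}$ and $(B_y^b)_{b\in[k]}$, where
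Alice's operators commute with Bob's. Its score is
\[
f(S,\M)=\sum_{x,y,a,b}\M_{(x,a),(y,b)}\,\langle\psi,A_x^aB_y^b\psi\rangle .
\]
The supremum of the score is $\val^*(\M)$, and the maximum over deterministic
strategies is $\val(\M)$. Our upper bounds hold for all strategies. Our lower
bounds use only finite-dimensional tensor-product strategies, so the choice of
model does not affect the results.

For classical players, Hoeffding's inequality and a union bound over the $k^{2n}$
deterministic strategies show that $O(\epsilon^{-2}n\log k)$ sampled tests are
enough. Entangled strategies have unbounded dimension, and their optimum cannot
even be approximated by an algorithm \cite{JNVWY}. The best bound we can extract
from earlier work is $O(\epsilon^{-2}nk^2\log k)$. It follows by applying the
$O(k)$ bound on Bell violations \cite{JP} to the sampling error.

Our starting point is an idea of Kundu, Drineas and Magdon-Ismail \cite{KDM},
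who faced an intractable optimization problem in sparse PCA. They observed that
when the objective is Lipschitz in the spectral norm of the data, the feasible
set is irrelevant: one may optimize over an element-wise sampled sketch instead.
We take the feasible set to be the entangled strategies, and we adapt the norm to
the game. Let $\nu\in(0,k]$ bound the $\ell_1$ norm of every row and column of
every $\V_h$. Put $\theta=\sqrt{\nu/n}$ and
\begin{equation}\label{eq:weights}
\mat L=\theta\mat I+\theta^{-1}\E_\pi[\M_h\M_h^T],\qquad
\mat R=\theta\mat I+\theta^{-1}\E_\pi[\M_h^T\M_h].
\end{equation}

\begin{theorem}[Strategies from a Sketch]\label{thm:sketch}
Let $\tM\in\R^{nk\times nk}$ be arbitrary, and let
\[
\eta=2\sqrt{n\nu}\,\norm{\mat L^{-1/2}(\M-\tM)\mat R^{-1/2}}_2 .
\]
Every strategy $S$ satisfies $|f(S,\M)-f(S,\tM)|\le\eta$. In particular, a
strategy within $\eta'$ of optimal for $\tM$ is within $\eta'+2\eta$ of optimal
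for $\M$.
\end{theorem}

Thus one singular value certifies a sketch against all entangled strategies,
however the sketch was produced. We produce it by sampling tests.

\begin{theorem}[Sampling Complexity for Entangled Games]\label{thm:sample}
There is an absolute constant $C$ with the following property. Let
$\epsilon,\delta\in(0,1)$, and form $\tM$ by Algorithm~\ref{alg:sample} with
\[
s\ \ge\ \frac1{\epsilon^2}\min\Big\{11\,n\nu\log\frac{2nk}{\delta},\ \
C\Big(nk+\log\frac1\delta\Big)\Big\}.
\]
With probability at least $1-\delta$, every strategy $S$ satisfies
$|f(S,\M)-f(S,\tM)|\le\epsilon$.
\end{theorem}

For unique games $\nu=1$, and the dependence on $k$ is logarithmic, as it is for
classical players. One might expect this for all games. It is false.

\begin{theorem}[Optimality]\label{thm:lower}
For all $k\ge2$ and $0<\epsilon\le1/8$ there is an $n_0$ such that for every
$n\ge n_0$ some game $\M$, with $n$ questions, $k$ answers and payoffs in
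$\{0,1\}$, has the following property. If $\tM$ is a real matrix supported on $s$
of the question pairs of the game, and $|f(S,\M)-f(S,\tM)|\le\epsilon$ for all
finite-dimensional strategies $S$, then
\[
s\ \ge\ \frac{nk}{1024\,\epsilon^2}.
\]
\end{theorem}

Here the sketch may choose its pairs in any way, and may change their payoff
tables. Theorems~\ref{thm:sample} and~\ref{thm:lower} answer the first question:
the sampling complexity is $\Theta(\epsilon^{-2}nk)$.

The second question concerns the \emph{Bell violation} $\val^*/\val$, which is at
most $O(\min\{n,k\})$ \cite{JP}. In terms of $k$ this is nearly attained by the
Khot--Vishnoi game \cite{BRSW}, whose exponentially many questions were reduced
to about $k^8$ by sampling in \cite{JOP}. In terms of $n$, the best lower bound
known to us is $\Omega(\sqrt n/\log n)$, due to Junge and Palazuelos \cite{JP}
(see also \cite{Regev}). The quadratic gap is left open in \cite{JP,JOP,PV}. We
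close it.

\begin{theorem}[Largest Violation with $n$ Questions]\label{thm:bell}
For every $n\ge3$ there is a game with $n$ questions per player, answers of
$O(n\log n)$ bits and payoffs in $\{0,1\}$, such that
\[
\val^*(\M)=1\qquad\text{and}\qquad\val(\M)\le\frac{4n-4}{n^2}.
\]
The perfect strategy uses $O(n\log n)$ EPR pairs. Hence the largest violation
among games with $n$ questions and nonnegative payoffs lies between $n/4$ and $n$.
\end{theorem}

\paragraph{Discussion.}
Theorem~\ref{thm:sketch} and the first bound in Theorem~\ref{thm:sample} follow
the plan of \cite{KDM}. Their sampling probabilities mix two terms, one to bound
the size of a sample and one to bound its variance. We put such a mixture into
the norm; the shape of \eqref{eq:weights} is suggested by Lehner's formula
\cite{Lehner}. Representing a strategy by vectors is standard (see \cite{KRT}).

The other two theorems show how much freedom entangled players have on a small
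set of tests, and they need different tools. Theorem~\ref{thm:lower} builds
strategies from groups, as in \cite{CLS}. The closest work is by Slofstra and
Zhang \cite{SZ}, who used small cancellation to obtain possibly
infinite-dimensional solutions of linear systems on graphs, for all right-hand
sides. We need short answers, many questions per variable and finite dimension;
for the last we rely on Agol's theorem \cite{Agol}. The game in
Theorem~\ref{thm:bell} extends the Mermin--Peres magic square
\cite{Mermin,Peres} to large fields, through its familiar description as a
hyperbolic quadric. Its winning condition resembles that of $\mathrm{CHSH}_q$
\cite{BS}, and its analysis uses the bipartite rigidity matrix of \cite{KNN}.

\paragraph{Notation.}
Bold uppercase letters denote real matrices, and $[n]=\{1,\dots,n\}$. The
spectral and Frobenius norms are $\norm{\cdot}_2$ and $\norm{\cdot}_F$, and
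$\preceq$ is the positive semidefinite order. The field with $q$ elements is
$\F_q$. Logarithms are natural.

\section{Entangled Games from a Sketch}

The score is linear in the game matrix, so the first claim of
Theorem~\ref{thm:sketch} is the following lemma with $\mat\Delta=\M-\tM$.

\begin{lemma}[Lipschitz bound]\label{lem:lip}
For every strategy $S$ and every $\mat\Delta\in\R^{nk\times nk}$,
\[
|f(S,\mat\Delta)|\le2\sqrt{n\nu}\,\norm{\mat L^{-1/2}\mat\Delta\mat R^{-1/2}}_2 .
\]
\end{lemma}

The second claim is the surrogate argument of \cite[Lemma 1]{KDM}. If $\tilde S$
is within $\eta'$ of optimal for $\tM$, then for every $S$,
\[
f(\tilde S,\M)\ge f(\tilde S,\tM)-\eta\ge f(S,\tM)-\eta'-\eta
\ge f(S,\M)-\eta'-2\eta .
\]

\paragraph{A Proof of Lemma~\ref{lem:lip}.}
Give the real span of the vectors $A_x^a\psi$ and $B_y^b\psi$ the inner product
$\operatorname{Re}\langle\cdot,\cdot\rangle$, and fix an orthonormal basis. Let
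$\mat U$ have rows $A_x^a\psi$ and let $\mat W$ have rows $B_y^b\psi$. Write
$\mat U_x$ and $\mat W_y$ for the $k$ rows that belong to one question. Then
$f(S,\mat\Delta)=\trace(\mat U^T\mat\Delta\mat W)$, and so
\begin{equation}\label{eq:cs}
|f(S,\mat\Delta)|\le\norm{\mat L^{1/2}\mat U}_F\,
\norm{\mat L^{-1/2}\mat\Delta\mat R^{-1/2}}_2\,\norm{\mat R^{1/2}\mat W}_F .
\end{equation}
For $c\in\R^k$ and $T=\sum_ac_aA_x^a$, we have
$0\preceq\sum_a(c_a-T)A_x^a(c_a-T)=\sum_ac_a^2A_x^a-T^2$. Evaluate this on
$\psi$, and do the same for Bob. With $p_x$ and $q_y$ denoting the distributions
of the players' answers, we get
\begin{equation}\label{eq:gram}
\mat U_x\mat U_x^T\preceq\diag(p_x),\qquad
\mat W_y\mat W_y^T\preceq\diag(q_y).
\end{equation}
The matrix $\mat L$ is block diagonal. Since $(\V_h\V_h^T)_{aa}\le\nu$, the
diagonal entries of its block $\mat L_x$ are at most
$\theta+\theta^{-1}\nu\,\pi\{h:x(h)=x\}$. By \eqref{eq:gram},
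\[
\norm{\mat L^{1/2}\mat U}_F^2=\sum_x\trace(\mat L_x\mat U_x\mat U_x^T)
\le\sum_x\sum_ap_x(a)(\mat L_x)_{aa}\le n\theta+\frac\nu\theta=2\sqrt{n\nu}.
\]
The same bound holds for $\norm{\mat R^{1/2}\mat W}_F^2$. Now use
\eqref{eq:cs}. \qed

\medskip
By \eqref{eq:gram}, a strategy pays only for the diagonal of $\mat L$. The
sampling error, in contrast, is damped by all of $\mat L$.

\subsection{A Sampling Based Sketch}

The sketch is described in Algorithm~\ref{alg:sample}. It is an unbiased estimate
of $\M$, and it is itself a game.

\begin{algorithm}[ht]
\caption{Test Sampling}\label{alg:sample}
\textbf{Input:} tests $\{\M_h\}$; distribution $\pi$; number of samples $s$.
\begin{algorithmic}[1]
\STATE Draw $h_1,\dots,h_s$ independently from $\pi$.
\RETURN $\tM=\frac1s\sum_{i=1}^s\M_{h_i}$, which uses at most $s$ question pairs.
\end{algorithmic}
\end{algorithm}

We use two known concentration results.

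\begin{theorem}[{\cite[Corollary 6.2.1]{Tropp}}]\label{thm:tropp}
Let $\mat Z$ be a random $N\times N$ matrix with $\norm{\mat Z}_2\le K$,
$\E\mat Z\mat Z^T\preceq\mat I$ and $\E\mat Z^T\mat Z\preceq\mat I$. The average
$\bar{\mat Z}$ of $s$ independent copies satisfies
\[
\mathbb P\big[\norm{\bar{\mat Z}-\E\mat Z}_2\ge t\big]
\le2N\exp\Big(-\frac{st^2/2}{1+2Kt/3}\Big).
\]
\end{theorem}

\begin{theorem}[\cite{LLS}]\label{thm:lls}
Let $\mathcal H$ be a family of sets of VC dimension at most $D$, let
$\alpha,\delta\in(0,1)$ and $\beta\in(0,1/2]$, and let $\tilde\pi$ be the
empirical distribution of $s$ independent samples from $\pi$. There is an absolute
constant $c$ such that, if
$s\ge\frac{c}{\alpha^2\beta}(D\log\frac1\beta+\log\frac1\delta)$, then with
probability at least $1-\delta$,
\[
|\pi(H)-\tilde\pi(H)|\le\alpha\,(\pi(H)+\tilde\pi(H)+\beta)
\qquad\text{for all }H\in\mathcal H .
\]
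\end{theorem}

\paragraph{Proof of Theorem~\ref{thm:sample}, first bound.}
Let $\mat Z=\mat L^{-1/2}\M_h\mat R^{-1/2}$ with $h\sim\pi$. The Schur test gives
$\norm{\V_h}_2\le\nu$, so $\norm{\mat Z}_2\le\nu/\theta=\sqrt{n\nu}$. Since
$\mat R^{-1}\preceq\theta^{-1}\mat I$,
\[
\E\mat Z\mat Z^T\preceq
\mat L^{-1/2}\big(\theta^{-1}\E[\M_h\M_h^T]\big)\mat L^{-1/2}\preceq\mat I ,
\]
and likewise $\E\mat Z^T\mat Z\preceq\mat I$. Apply Theorem~\ref{thm:tropp} with
$t=\epsilon/(2\sqrt{n\nu})$. The quantity $\eta$ of Theorem~\ref{thm:sketch}
exceeds $\epsilon$ with probability at most
$2nk\exp(-s\epsilon^2/(11n\nu))\le\delta$. \qed

\paragraph{Proof of Theorem~\ref{thm:sample}, second bound.}
The first bound already gives $O(\epsilon^{-2}nk\log(nk/\delta))$. To remove the
logarithm we project the vectors of a strategy onto a Gaussian direction, as in
proofs of Grothendieck's inequality.

Let $\mathcal H$ consist of the sets $\{h:\xi_{x(h)}^T\V_h\zeta_{y(h)}>t\}$,
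where $\xi_1,\dots,\xi_n,\zeta_1,\dots,\zeta_n\in\R^k$ and $t\in\R$. Membership
of a test is decided by one quadratic inequality in $2nk+1$ parameters. Such a
family has VC dimension $D=O(nk)$, by Warren's bound on sign patterns \cite{GJ}.

Put $\epsilon'=\epsilon/300$. For $l=1,2,\dots$ apply Theorem~\ref{thm:lls} with
$\beta=2^{-l}$, $\alpha=\epsilon'2^{2l/3}$ and failure probability
$\delta2^{-l}$. (If $\alpha\ge1$ its conclusion is trivial.) The sample size
required is $O(\epsilon^{-2}2^{-l/3}(Dl+\log\frac1\delta))$, which is at most $s$
for every $l$ when $C$ is large. So all these conclusions hold together with
probability at least $1-\delta$. Given $H$ with $\pi(H)+\tilde\pi(H)>0$, choose
$l\ge1$ with $2^{-l}\le\pi(H)+\tilde\pi(H)\le4\cdot2^{-l}$. This gives
\begin{equation}\label{eq:rel}
|\pi(H)-\tilde\pi(H)|\le5\epsilon'\,(\pi(H)+\tilde\pi(H))^{1/3}
\qquad\text{for all }H\in\mathcal H .
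\end{equation}

Fix a sample that satisfies \eqref{eq:rel}, and let $S$ be any strategy. For a
standard Gaussian vector $g$, put $F(h)=g^T\mat N_hg$, where
$\mat N_h=\mat U_{x(h)}^T\V_h\mat W_{y(h)}$. Then
$\E_gF(h)=f(S,\M_h)\in[-1,1]$. By \eqref{eq:gram},
\[
\norm{\mat N_h}_F^2\le
\trace\big(\V_h^T\diag(p_{x(h)})\V_h\diag(q_{y(h)})\big)\le1 .
\]
Hence $\E_gF(h)^2\le1+2\norm{\mat N_h}_F^2\le3$. Gaussian hypercontractivity for
quadratic polynomials gives $\E_gF(h)^4\le81\cdot3^2=729$. Now
\[
f(S,\M)-f(S,\tM)=\E_g\int_0^\infty
\big[(\pi-\tilde\pi)\{F>t\}-(\pi-\tilde\pi)\{-F>t\}\big]\,dt ,
\]
and both sets of tests lie in $\mathcal H$ for every $g$ and $t$. By
\eqref{eq:rel} and the inequalities of Jensen and Markov,
\[
|f(S,\M)-f(S,\tM)|\le10\epsilon'\int_0^\infty
\big(2\min\{1,729\,t^{-4}\}\big)^{1/3}dt\le300\epsilon'=\epsilon. \tag*{\qed}
\]

\section{Games with No Smaller Sketch}

In this section we prove Theorem~\ref{thm:lower}. An answer will be a string of
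$m\approx\log_2k$ bits, and each test will read one of $2^{m-1}$ parities of it.
A classical player has only $m$ free bits per question. We show that entangled
players can choose the signs of all $2^{m-1}$ parities independently.

\subsection{Strategies with Prescribed Signs}

A \emph{system} consists of a finite group $G$, a central element $J$ of order
two, a family $(g_z)$ of elements of order two that are distinct modulo $J$, and
a homomorphism $\chi:G\to\F_2$ with $\chi(J)=0$ and $\chi(g_z)=1$ for all $z$.

\begin{lemma}[Gluing]\label{lem:glue}
Let $\Gamma$ be a finite simple graph with no cycle of length less than six.
Suppose that each vertex $v$ carries a system $(G_v,J_v,(g_{v,e})_{e\ni v},\chi_v)$
indexed by the edges at $v$. Then there is a system $(G,J,(g_e),\chi)$, indexed by
all the edges, with injective homomorphisms $G_v\to G$ that send $J_v$ to $J$ and
$g_{v,e}$ to $g_e$.
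\end{lemma}

We prove this at the end of the section. Let $\Lambda=\{u\in\F_2^m:u_1=1\}$ and
$d=|\Lambda|=2^{m-1}$. A \emph{labelled partition} of a set $Z$ divides it into
cells of size $d$, and labels the elements of each cell bijectively by $\Lambda$.

\begin{lemma}\label{lem:cells}
For every $t\ge1$ there is a finite set $Z$ with labelled partitions
$\mathcal P_1,\dots,\mathcal P_t$ such that:
\begin{enumerate}
\item[(a)] Cells from different partitions share at most one element.
\item[(b)] For every $\sigma:Z\times[t]\to\F_2$ there is a system
$(G,J,(g_z)_{z\in Z},\chi)$ and, for every $i$ and every cell
$X\in\mathcal P_i$, a homomorphism $\phi_X:\F_2^m\to G$ such that
$\phi_X(u)=J^{\sigma(z,i)}g_z$ whenever $z\in X$ has label $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t=1$ take $Z=\Lambda$ and $G=\F_2^m\times\langle J\rangle$, with
$g_u=(u,J^{\sigma(u,1)})$, $\phi(u)=(u,1)$ and $\chi(u,\cdot)=u_1$.

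Suppose that $Z$ works for $t$. Take a prime $p$ with $|Z|\le p\le2|Z|$, and
injections $\iota:\Lambda\to\F_p$ and $\kappa:Z\to\F_p$. Let $\Gamma$ have left
vertices $\Lambda\times\F_p$ and right vertices $Z\times\F_p$, with $(u,a)$
adjacent to $(z,b)$ when $b-a=\iota(u)\kappa(z)$. The edges at a left vertex are
indexed by $Z$, and those at a right vertex by $\Lambda$. A four-cycle would give
$(\iota(u)-\iota(u'))(\kappa(z)-\kappa(z'))=0$ with $u\ne u'$ and $z\ne z'$. So
$\Gamma$, which is bipartite, has no cycle of length less than six.

The new set $Z'$ is the edge set of $\Gamma$. The left vertices split $Z'$ into
copies of $Z$, from which it inherits $t$ labelled partitions. The right vertices
give the partition $\mathcal P_{t+1}$. Property (a) holds because two vertices
share at most one edge. For (b), give each left vertex the system provided by
induction for the signs $\sigma(\cdot,1),\dots,\sigma(\cdot,t)$ on its edges.
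Give each right vertex the system of the case $t=1$ for the signs
$\sigma(\cdot,t+1)$. Then apply Lemma~\ref{lem:glue}.
\end{proof}

\subsection{The Hard Game}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Let $m=\lfloor\log_2k\rfloor$, so that $d>k/4$. Let $r$ be the largest integer
less than $1/(32\epsilon^2)$, so that $r\ge1/(64\epsilon^2)$. Apply
Lemma~\ref{lem:cells} with $t=2r$. Alice's questions are the cells of
$\mathcal P_1,\dots,\mathcal P_r$, and Bob's are the cells of the other $r$
partitions. Each player has $n_0=r|Z|/d$ questions. Answers lie in $\F_2^m$, and
any surplus answers lose.

The referee picks a uniform triple $(z,i,j)$ with $z\in Z$ and $i\le r<j\le2r$.
He asks the cells $X\in\mathcal P_i$ and $Y\in\mathcal P_j$ that contain $z$. If
$z$ has labels $u_0$ and $w_0$ in these cells, the answers $a,b$ win when
$a\cdot u_0=b\cdot w_0$. By (a), different tests have different question pairs.
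For $n\ge n_0$ we use $\lfloor n/n_0\rfloor$ disjoint copies of this game, each
played on its own shared state, and leave the remaining questions unused. The
number of tests is then
\[
N=\lfloor n/n_0\rfloor\,n_0dr\ge nkr/8 .
\]

Fix signs $\sigma$ and take the system from (b). Let $\rho$ be the real regular
representation of $G$, restricted to the subspace where $J$ acts as $-1$. Its
normalized trace $\tau$ is $1$ at the identity, $-1$ at $J$, and $0$ elsewhere.
For each cell $X$ there are real orthogonal projections $P_X^a$, summing to the
identity, with $\rho(\phi_X(u))=\sum_a(-1)^{a\cdot u}P_X^a$. In the strategy
$S_\sigma$ the players measure these projections on a maximally entangled state.
On the test $(z,i,j)$ their answers satisfy
\[
\E\,(-1)^{a\cdot u+b\cdot w}=\tau\big(\phi_X(u)\phi_Y(w)\big).
\]
This vanishes unless $\phi_X(u)=\phi_Y(w)$ modulo $J$. In that case $u_1=w_1$, as
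we see by applying $\chi$ and using that $\Lambda$ spans $\F_2^m$. If
$u_1=w_1=1$, then $(u,w)=(u_0,w_0)$, because the $g_{z'}$ are distinct modulo $J$
and $X\cap Y=\{z\}$. If $u_1=w_1=0$, we add $(u_0,w_0)$ and conclude that
$u=w=0$. Fourier inversion now gives
\begin{equation}\label{eq:law}
\mathbb P[a,b]=4^{-m}\big(1+\alpha_{zi}\beta_{zj}(-1)^{a\cdot u_0+b\cdot w_0}\big),
\qquad\alpha_{zi}=(-1)^{\sigma(z,i)},\quad\beta_{zj}=(-1)^{\sigma(z,j)} .
\end{equation}
In particular the test is won with probability $(1+\alpha_{zi}\beta_{zj})/2$.

Suppose that $\tM$ is supported on at most $N/2$ of the question pairs. By
\eqref{eq:law},
\[
f(S_\sigma,\M-\tM)=c_0+\sum_{z,i,j}\Delta_{zij}\,\alpha_{zi}\beta_{zj},
\]
where $c_0$ and $\Delta$ do not depend on $\sigma$, and $\Delta_{zij}=1/(2N)$ for
every omitted test. Let $\mu_{zi}\le r$ count the omitted tests $(z,i,\cdot)$.
Choose $\beta$ uniformly at random, and let $\alpha_{zi}$ be the sign of
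$\sum_j\Delta_{zij}\beta_{zj}$. Khintchine's inequality
$\E|\sum_jc_j\beta_j|\ge(\frac12\sum_jc_j^2)^{1/2}$ shows that the sum has
expectation at least
\[
\sum_{z,i}\frac{\sqrt{\mu_{zi}}}{2\sqrt2\,N}
\ \ge\ \sum_{z,i}\frac{\mu_{zi}}{2\sqrt{2r}\,N}
\ \ge\ \frac1{\sqrt{32r}}\ >\ \epsilon .
\]
Fix signs for which the sum exceeds $\epsilon$. Replacing $\alpha$ by $-\alpha$
negates the sum and keeps $c_0$, so one of these two strategies has error greater
than $\epsilon$. Therefore $s>N/2\ge nk/(1024\epsilon^2)$. \qed

\paragraph{Preserving only the optimum.}
The construction has $n_0\le k^{2^{O(1/\epsilon^2)}}$. For
Algorithm~\ref{alg:sample} the lower bound holds as soon as $n\ge k^2$, and even
if one asks only for the value $\val^*$. Take the game above with $r=1$, for which
$n_0\le2d^2\le k^2$ and $N\ge nk/8$. Let each test include one more uniform bit,
hidden from the players, which reverses the winning condition. Every strategy now
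scores exactly $1/2$.

Suppose that $z$ is sampled $s_z$ times, and let the players choose
$\alpha_{z1}\beta_{z2}$ to agree with the majority of its sampled bits. With
$\lambda=s/N$, H\"older's inequality gives
$\E\sqrt{s_z}\ge(\E s_z)^{3/2}(\E s_z^2)^{-1/2}\ge\lambda/\sqrt{1+\lambda}$. By
Khintchine's inequality,
\[
\E\val^*(\tM)-\frac12\ \ge\ \frac1{2\sqrt2\,s}\sum_z\E\sqrt{s_z}
\ \ge\ \frac1{\sqrt{8(1+s/N)}} .
\]
An expected error of at most $\epsilon\le1/8$ thus forces
$s=\Omega(\epsilon^{-2}nk)$.

\paragraph{A Proof of Lemma~\ref{lem:glue}.}
We use two results from geometric group theory.
\begin{enumerate}
\item[(I)] \cite[Theorem II.12.28, with the link condition of Chapter II.5]{BH}.
Consider a simple complex of groups over a finite poset whose geometric
realization is a simply connected complex of geodesic triangles of constant
curvature $\kappa\in\{0,-1\}$. Suppose that every cycle in the link of every
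vertex of the local developments has angular length at least $2\pi$. Then the
local groups inject into their direct limit, and the development is
$\mathrm{CAT}(\kappa)$.
\item[(II)] \cite[Theorem 1.1]{Agol}, with \cite{HW}. A word-hyperbolic group
that acts properly and cocompactly on a $\mathrm{CAT}(0)$ cube complex is
virtually special, and hence residually finite.
\end{enumerate}

Our poset consists of the vertices of $\Gamma$, its edges, and one more element
$o$. Its triangles are the triples $(o,e,v)$ with $v\in e$. The realization is a
cone with apex $o$, so it is simply connected. The local groups are
$G_o=\langle J\rangle\cong\F_2$, $G_e=\langle J,g_e\rangle\cong\F_2^2$ and $G_v$,
where $G_e$ embeds in $G_v$ by $J\mapsto J_v$ and $g_e\mapsto g_{v,e}$. The links
in the local developments are as follows.
\begin{itemize}
\item At $o$, the link is $\Gamma$ with each edge subdivided. Its cycles have at
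least $12$ edges.
\item At $e$, the link joins the two cosets of $G_o$ in $G_e$ to the two ends of
$e$. It is a $4$-cycle.
\item At $v$, the link is the Cayley graph of $G_v/\langle J_v\rangle$ with
respect to the $g_{v,e}$, with each edge subdivided. The Cayley graph is simple
because these involutions are distinct, and it is bipartite because of $\chi_v$.
So the cycles of the link have at least $8$ edges.
\end{itemize}
Thus (I) applies when each triangle is hyperbolic with angles
$(\frac\pi6,\frac\pi2,\frac\pi4)$ at $(o,e,v)$. It also applies when each
triangle is Euclidean with angles $(\frac\pi4,\frac\pi2,\frac\pi4)$.

Let $\hat G$ be the direct limit. It contains every $G_v$, the element $J$ is
central in it, and the maps $\chi_v$ extend to a homomorphism $\chi$ on it. The
vertices of the development are the cosets of the local groups, and $\hat G$ acts
on the development with finite stabilizers and finite quotient. The hyperbolic
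metric shows that $\hat G$ is word-hyperbolic. In the Euclidean metric, the four
triangles around each vertex of type $e$ form a square, and these squares make
the development a $\mathrm{CAT}(0)$ square complex. By (II), $\hat G$ is
residually finite.

One diagonal of the square centred at $G_e$ runs from $G_o$ to $g_eG_o$. It is a
local geodesic, and so it is the unique geodesic between its ends. Different edges
$e$ have different squares, so the cosets $g_eG_o$ are distinct. That is, the
$g_e$ are distinct modulo $J$. Finally, let $G$ be a finite quotient of $\hat G$
through which $\chi$ factors and into which the finite set $\bigcup_vG_v$
injects. \qed

\section{The Largest Violation from Few Questions}

We now prove Theorem~\ref{thm:bell}. Let $\F$ be a finite field of characteristic
two. Alice receives $x\in\F$ and answers $(a,a')\in\F^2$. Bob receives $y\in\F$
and answers $(b,b')\in\F^2$. They win if
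\begin{equation}\label{eq:win}
a+a'y^2+b+b'x^2=xy .
\end{equation}

\begin{lemma}\label{lem:perfect}
Players who share a maximally entangled state of local dimension $|\F|^2$ can
satisfy \eqref{eq:win} with certainty for all $x,y\in\F$.
\end{lemma}

\begin{lemma}\label{lem:classical}
Let $n\ge3$ and $|\F|\ge n^{8n}$. Sample $x_1,\dots,x_n,y_1,\dots,y_n$
independently and uniformly from $\F$. With probability at least $1-8/n^5$, no
deterministic strategy satisfies \eqref{eq:win} on more than $4n-4$ of the pairs
$(x_i,y_j)$.
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:bell}.}
Take the smallest field allowed by Lemma~\ref{lem:classical}, and fix a sample for
which its conclusion holds. The referee asks a uniform pair $(i,j)\in[n]^2$ and
checks \eqref{eq:win} at $(x_i,y_j)$. The two lemmas give the stated values, and
their ratio exceeds $n/4$.

The upper bound is standard. Given an entangled strategy and one question $x_0$,
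classical players can sample Alice's answer to $x_0$ with shared randomness, and
Bob can answer from his conditional distribution. This reproduces the score on
all tests with $x(h)=x_0$. Summing over $x_0$ gives $\val^*\le n\val$ when the
payoffs are nonnegative. \qed

\paragraph{A Proof of Lemma~\ref{lem:perfect}.}
Let $\Tr:\F\to\F_2$ be the field trace. On $\R^\F$, with basis $(e_z)$, define the
Pauli operators $X(u)e_z=e_{z+u}$ and $Z(w)e_z=(-1)^{\Tr(wz)}e_z$. For
$v=(v_0,v_1,v_2,v_3)\in\F^4$, let $P(v)=X(v_0)Z(v_3)\otimes X(v_1)Z(v_2)$. Then
\begin{equation}\label{eq:pauli}
P(v)P(v')=(-1)^{\Tr(v_3v_0'+v_2v_1')}P(v+v').
\end{equation}
For $\alpha,\beta\in\F$, put
\[
A_x(\alpha,\beta)=P(\alpha,\alpha x^2,\beta,\beta x^2),\qquad
B_y(\alpha,\beta)=(-1)^{\Tr(\alpha\beta y^2)}P(\alpha,\beta,\alpha y^2,\beta y^2).
\]
For a product of two operators $A_x$, the exponent in \eqref{eq:pauli} is
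$\Tr(2\beta\alpha'x^2)=0$. For two operators $B_y$ it is
$\Tr((\beta\alpha'+\alpha\beta')y^2)$, which is the cross term of
$\Tr((\alpha+\alpha')(\beta+\beta')y^2)$. So $A_x$ and $B_y$ are both real
orthogonal representations of the additive group $\F^2$. Each consists of
commuting symmetric involutions.

Alice measures the operators $A_x(\cdot,\cdot)$ jointly. She answers the pair
$(a,a')$ for which $A_x(\alpha,\beta)$ has eigenvalue
$(-1)^{\Tr(\alpha a+\beta a')}$ for all $\alpha,\beta$. Bob obtains $(b,b')$ from
$B_y$ in the same way. Since $\Tr(z^2)=\Tr(z)$, for every $\lambda\in\F$ we have
\[
B_y(\lambda,\lambda x^2)
=(-1)^{\Tr(\lambda^2x^2y^2)}P(\lambda,\lambda x^2,\lambda y^2,\lambda x^2y^2)
=(-1)^{\Tr(\lambda xy)}A_x(\lambda,\lambda y^2).
\]
A real symmetric observable gives equal outcomes on the two halves of the
maximally entangled state. Hence $\Tr(\lambda(a+a'y^2+b+b'x^2+xy))=0$ for every
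$\lambda$, which is \eqref{eq:win}. \qed

\paragraph{A Proof of Lemma~\ref{lem:classical}.}
First treat the $x_i$ and $y_j$ as indeterminates. The winning conditions
\begin{equation}\label{eq:system}
a_i+a_i'y_j^2+b_j+b_j'x_i^2=x_iy_j,\qquad(i,j)\in[n]^2,
\end{equation}
are linear in the $4n$ unknown answers. The coefficient matrix has entries in the
field $K=\F_2(x_1^2,\dots,x_n^2,y_1^2,\dots,y_n^2)$. Its kernel contains the
four-dimensional space
\[
a_i=c_0+c_1x_i^2,\quad a_i'=c_2+c_3x_i^2,\quad
b_j=c_0+c_2y_j^2,\quad b_j'=c_1+c_3y_j^2\qquad(c\in K^4),
\]
so its rank is at most $4n-4$.

Let $E\subseteq[n]^2$ have size $4n-3$. The rows indexed by $E$ satisfy a nonzero
linear dependence $(w_{ij})_{(i,j)\in E}$. By Cramer's rule we may take each
nonzero $w_{ij}$ to be a minor of order at most $4n-4$. Thus $w_{ij}$ is a
polynomial of degree at most $8n-8$ in which every exponent is even. Define
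\[
Q_E=\sum_{(i,j)\in E}w_{ij}\,x_iy_j .
\]
In each monomial of $w_{ij}x_iy_j$, the variables with odd exponent are exactly
$x_i$ and $y_j$. Different summands therefore share no monomial, and $Q_E$ is a
nonzero polynomial of degree less than $8n$.

Now substitute the sample. If some answers satisfy \eqref{eq:system} on all of
$E$, then multiplying by $w_{ij}$ and summing gives $0=Q_E$. By the
Schwartz--Zippel lemma, $Q_E$ vanishes with probability at most $8n/|\F|$. There
are at most $n^{8n-6}$ sets $E$, so the probability that any of them can be won
entirely is at most $8/n^5$. \qed

\paragraph{Inefficient detectors.}
The same game tolerates nearly the largest possible loss. Suppose that each
detector fires independently with probability $\gamma>0$. With $n$ questions per
player, a classical model always exists when $\gamma\le2/(n+1)$ \cite{MP}. Play
\eqref{eq:win} on any $n$ distinct points of a field of size less than $2n$. We
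claim that no classical model exists when $\gamma>4/n$.

For distinct $x_1,x_2,x_3$, let $c_1=x_2^2+x_3^2$, and define $c_2,c_3$
cyclically. Then $\sum c_i=\sum c_ix_i^2=0$, whereas
$\sum c_ix_i=\prod_{i<i'}(x_i+x_{i'})\ne0$. Define $c'_j$ likewise from distinct
$y_1,y_2,y_3$. Summing \eqref{eq:system} with weights $c_ic'_j$ shows that no
$3\times3$ grid can be won entirely. In a classical model, each deterministic
strategy fires on question sets $I$ and $I'$ and must win on all of $I\times I'$.
So one of the two sets has size at most two, and $|I||I'|\le2(|I|+|I'|)$. Taking
expectations gives $\gamma^2n^2\le4\gamma n$, which proves the claim.

\paragraph{Conclusion.}
An entangled game can be optimized on a sample of $O(\epsilon^{-2}nk)$ of its
tests, and in general no smaller sketch will do. With $n$ questions, entanglement
can multiply the value of a game by $\Theta(n)$. Two quantitative problems remain.
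Theorem~\ref{thm:lower} needs $n$ to be very large when $\epsilon$ is small, and
we do not know whether $n\ge\mathrm{poly}(k/\epsilon)$ is enough. The game of
Theorem~\ref{thm:bell} has $2^{O(n\log n)}$ answers, and we do not know whether a
violation of order $n$ is possible with polynomially many.

\end{document}
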